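# UNIVERSAL DYNAMICS OF INTERIOR PROXIMAL METHODS FOR MONOTONE SEMIDEFINITE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the interior proximal method, with bounded nonsummable steps, on the semidefinite cone and on its trace-one section. We allow every boundary coercive Bregman kernel that is smooth on faces and is strongly convex and Hölder continuous on bounded sets, such as the von Neumann entropy. We prove that every smooth flow on a closed manifold is, after an arbitrarily small perturbation, the asymptotic dynamics of the method for a skew-symmetric linear mapping on matrices of large order. Each orbit is followed, in logarithmic time, by a sequence of iterates. One mapping serves all kernels with a given Hölder exponent. If the flow has no equilibria, a mapping adapted to the kernel keeps the iterates bounded and at a positive distance from the nonempty solution set, for an open set of starting points. The results also hold for the mirror-prox and optimistic methods. They give a fixed quantum zero-sum game in which even the best iterate of optimistic matrix multiplicative weights, started at the maximally mixed state with a constant step at most one, does not approach equilibrium.

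## 1. INTRODUCTION

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$. Let $\bar C$ be either the cone $\mathbb S^n_+$ or the spectraplex $\Delta_n=\{X\in\mathbb S^n_+:\operatorname{tr}X=1\}$, and let $C$ be its relative interior. The variational inequality problem (VIP) asks for $X^*\in\bar C$ with

$$\langle T(X^*),X-X^*\rangle\ge0,\qquad\forall X\in\bar C.\tag{1.1}$$

Our mappings $T$ will be linear and skew-symmetric, hence monotone. Such problems arise in self-dual semidefinite programming and in quantum zero-sum games.

Interior proximal methods remove the constraint by solving

$$T(X^k)+\lambda_k\nabla_1d(X^k,X^{k-1})=\lambda_kE^k,\tag{1.2}$$

where $d$ is a proximal distance in the sense of Auslender and Teboulle [2] and $E^k$ is an error. For Bregman distances, Burachik and Iusem [5] and Solodov and Svaiter [17] obtained convergence when $T$ is paramonotone, which excludes nonzero skew-symmetric mappings. Papa Quiroz, Mallma Ramirez and Oliveira [13] studied (1.2) without paramonotonicity. They assume one of two conditions on the induced distance $H$:

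- (Ivii): $H(X,X^k)\to0$ whenever $X^k\to X$;
- (Iviii): $H$ is continuous on $C\times C$, and $H(X',X^k)\to+\infty$ whenever $X^k\to X$ and $X,X'$ are distinct boundary points.

The second condition is intended for nonlinear constraints. Indeed, Pauwels [14] showed that (Ivii) holds for a continuous Legendre kernel on a compact set only if the set is a polytope. However, (Iviii) is suited to strictly convex sets, and the semidefinite cone has both curvature and flat faces. This is the motivation of our work: what does (1.2) do on such a set, and are at least some of its cluster points solutions?

On simplices, the related optimistic entropic method converges in the last iterate, see Orabona [12]. On spectraplexes its averages have vanishing duality gap [20], while Su, Vlatakis-Gkaragkounis and Xiong [18] proved that its last iterate can be slow. Divergent mirror descent sequences were constructed, for specially designed kernels, by Bolte and Pauwels [4] and by Li and Wei [10]. Arbitrary dynamics are known to occur in competition models (Smale [16]) and in learning for general matrix games (Andrade, Frongillo and Piliouras [1]), where no monotonicity in the sense of variational inequalities is imposed.

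For the regular kernels of Definition 2.1 and bounded nonsummable steps $1/\lambda_k$, our contributions are the following.

- **Monotone problems have universal dynamics.** Every smooth flow on a closed manifold can be slightly perturbed so that each of its orbits is asymptotically followed by a run of (1.2). The mapping is linear and skew-symmetric, acts on matrices of large order, and is the same for all kernels with a given Hölder exponent (Theorem 4.5).
- **No cluster point need be a solution.** A flow without equilibria can be realized entirely outside the solution set, by a mapping adapted to the kernel. The iterates then stay away from that set for an open set of starting points and all small summable errors (Theorem 4.6). The cluster set can be a chaotic hyperbolic set (Corollary 4.7).
- **The best iterate can fail in a fixed quantum game.** This happens for the entropic proximal, mirror-prox and optimistic methods, from the maximally mixed state, with every constant step in $(0,1]$ (Theorem 5.1).

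The mechanism is the failure of (Ivii). A $2\times2$ block that approaches a face tangentially retains a positive amount of Bregman distance, as in the disc example of [14]. We show that skew-symmetric couplings move this amount between blocks almost without loss, that the exchange can be programmed, and that its state determines the position of the iterate along the face.

Section 2 collects the basic tools, and Section 3 presents the method and the mappings. Section 4 contains the main results. Section 5 treats quantum games.

## 2. BASIC RESULTS

We use $\langle X,Y\rangle=\operatorname{tr}XY$ and its norm. Products, quotients and powers of vectors are componentwise. The symbol $\operatorname{diag}$ denotes both the diagonal of a matrix and the diagonal matrix of a vector. A closed manifold is compact and has no boundary.

### 2.1. Proximal distances

**Definition 2.1.** A function $h:\bar C\to\mathbb R$ is a *regular kernel with exponent* $\alpha\in(0,1]$ if:

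i. $h$ is strongly convex and $\alpha$-Hölder continuous on bounded convex subsets of $\bar C$;

ii. the restriction of $h$ to the relative interior of each face is of class $C^\infty$;

iii. $\|\nabla h(X)\|\to+\infty$ when $X\in C$ tends to a point of $\bar C\setminus C$.

Examples are $\operatorname{tr}X\log X$, the functions $-\operatorname{tr}X^\alpha$ with $0<\alpha<1$, and their sums with any smooth convex function on $\mathbb S^n$. On $\Delta_n$, gradients and equation (1.2) are understood modulo multiples of $I$. We take

$$d(X,X')=H(X,X')=h(X)-h(X')-\langle\nabla h(X'),X-X'\rangle.$$

Whenever the maximum is attained, we put

$$\mathcal X(Y)=\operatorname{argmax}\{\langle Y,X\rangle-h(X):X\in\bar C\}.$$

By iii, $X=\mathcal X(Y)$ if and only if $X\in C$ and $\nabla h(X)=Y$.

### 2.2. Attracting invariant manifolds

An integer $r\ge2$ is fixed throughout. The flow of a vector field is denoted by $\varphi_s$.

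**Definition 2.2.** Let $\beta>r\ell>0$. A closed $C^r$ submanifold $\Gamma$, invariant under a $C^r$ vector field, has *type* $(\beta,\ell)$ if there is $s>0$ such that, at every point of $\Gamma$:

i. the map induced by $D\varphi_s$ on the normal bundle has norm less than $\exp(-\beta s)$;

ii. $D\varphi_{-s}$ has norm less than $\exp(\ell s)$ on the tangent space.

Replacing $s$ by a multiple shows that the type does not depend on the coordinates. We use the following persistence theorem.

**Theorem 2.3.** *Let $\Gamma$ have type $(\beta,\ell)$ for a field $V$.*

*a) There is a compact neighborhood of $\Gamma$ whose largest invariant subset, for each field $\tilde V$ sufficiently $C^r$-close to $V$, is a manifold $\psi(\Gamma)$ of type $(\beta,\ell)$. The embedding $\psi$ tends to the inclusion in $C^r$ as $\tilde V\to V$.*

*b) Consider a smooth system $x'=V_1(x,y,\zeta)$, $\zeta y'=V_2(x,y,\zeta)$. Suppose that, for $x$ near $\Gamma$ and a smooth function $y_0$, we have $V_1=V(x)$ and $V_2=0$ at $(x,y_0(x),0)$, and that the eigenvalues of $D_yV_2$ there have negative real parts. Then for small $\zeta>0$ the system has an invariant manifold $\psi(\Gamma)$ of type $(\beta,\ell)$, and $\psi\to(\mathrm{id},y_0)$ in $C^r$ as $\zeta\to0$.*

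*In both cases the field induced on $\Gamma$ through $\psi$ tends to $V|_\Gamma$ in $C^{r-1}$.*

*Proof.* For a), see Fenichel [6] and Theorem 4.1 of Hirsch, Pugh and Shub [8]. For b), Theorem 9.1 of Fenichel [7] gives a slow manifold $y=y_\zeta(x)$, with $y_\zeta\to y_0$ in $C^{r+1}$, which attracts at a rate of order $1/\zeta$. Apply a) inside it. □

The next lemma is a quantitative form of a standard shadowing argument, compare Benaïm and Hirsch [3].

**Lemma 2.4.** *Let $\Gamma$ have type $(\beta,\ell)$ for $V$. There are $K,\omega_0>0$ with the following property. Let $0<\omega\le\omega_0$, $\operatorname{dist}(x^0,\Gamma)\le\omega$, and*

$$x^k=x^{k-1}+\delta_k\big(V(x^{k-1})+R^k\big),\qquad\delta_k>0,\qquad s_k=\delta_1+\dots+\delta_k.$$

*a) If $\delta_k+\|R^k\|\le\omega$ for $k\le\bar k$, then $\operatorname{dist}(x^k,\Gamma)\le K\omega$ for $k\le\bar k$.*

*b) If $s_k\to\infty$ and $\delta_k+\|R^k\|\le\omega\exp(-\beta s_k)$ for all $k$, then exactly one $\xi\in\Gamma$ satisfies*

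$$\|x^k-\varphi_{s_k}(\xi)\|\le K\omega\exp(-\beta s_k),\qquad\forall k\ge0.\tag{2.1}$$

*The same constants serve for all fields sufficiently $C^r$-close to $V$, with their manifolds from Theorem 2.3, a).*

*Proof.* Take $s$ from Definition 2.2. There is $\kappa<1$ such that, for $x$ near $\Gamma$,

$$\operatorname{dist}(\varphi_s(x),\Gamma)\le\kappa\exp(-\beta s)\operatorname{dist}(x,\Gamma).$$

Let $x(\cdot)$ be the piecewise linear curve with $x(s_k)=x^k$. Put $\omega_j'=\omega$ in case a) and $\omega_j'=\omega\exp(-\beta js)$ in case b). If $x(js)$ is near $\Gamma$, Gronwall's inequality gives

$$\|x(js+t)-\varphi_t(x(js))\|=O(\omega_j'),\qquad0\le t\le s.$$

Hence $d_j=\operatorname{dist}(x(js),\Gamma)$ satisfies $d_{j+1}\le\kappa\exp(-\beta s)d_j+O(\omega'_j)$. By induction $d_j=O(\omega'_j)$, which proves a).

In case b), let $\xi_j\in\Gamma$ be nearest to $x(js)$. Then $\|\xi_{j+1}-\varphi_s(\xi_j)\|=O(\omega'_j)$. For the intrinsic distance of $\Gamma$, the map $\varphi_{-s}$ is Lipschitz with constant $\exp(\ell s)$. Thus $\varphi_{-js}(\xi_j)$ converges to some $\xi$, and

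$$\|\varphi_{js}(\xi)-\xi_j\|\le\sum_{i\ge j}\exp\big(\ell(i+1-j)s\big)\,O(\omega'_i)=O(\omega'_j).$$

This gives (2.1). Two points satisfying (2.1) are at distance $O(\exp((\ell-\beta)s_k))$ for all large $k$, so they coincide. All the estimates are uniform under small perturbations of $V$, by Theorem 2.3, a). □

## 3. INEXACT PROXIMAL METHOD

We write (1.2) in dual variables, in a form that also contains two explicit methods.

**Inexact algorithm**

**Initialization:** Choose $X^0\in C$ and $Y^0$ with $\mathcal X(Y^0)=X^0$.

**Main steps:** For $k=1,2,\dots$, given a step $t_k$ and errors $E^k,\tilde E^k\in\mathbb S^n$, set

$$X^k=\mathcal X\big(Y^{k-1}-t_kT(W^k)+\tilde E^k\big),\qquad Y^k=Y^{k-1}-t_kT(X^k)+E^k.\tag{3.1}$$

There are three *variants*:

- $W^k=X^k$. With $\tilde E^k=E^k$ and $t_k=1/\lambda_k$, this is (1.2).
- $W^k=\mathcal X(Y^{k-1})$. This is Nemirovski's mirror-prox method [11].
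- $W^k=X^{k-1}$. This is the optimistic method, which goes back to Popov [15].

We put $\epsilon_k=\|E^k\|+\|\tilde E^k\|$ and call the algorithm *exact* if every $\epsilon_k$ is zero. The steps always satisfy:

**(H)** $0<t_k\le\bar t$ for some $\bar t$, and $\sigma_k:=t_1+\dots+t_k\to+\infty$.

Let $n=2m+l$ and write

$$X=\begin{pmatrix}S&P&*\\P^\top&Q&*\\ *&*&*\end{pmatrix},\qquad p=m\operatorname{diag}P,\qquad q=m\operatorname{diag}Q,$$

where $S,P,Q$ have order $m$. Let $z\in\mathbb R^l$ list the last $l$ diagonal entries of $X$. We regard $\mathbb S^m$ as the upper left corner of $\mathbb S^n$. Given $A\in\mathbb R^{m\times m}$ and traceless $b_1,\dots,b_l\in\mathbb S^m$, define $T$ by

$$\langle T(X),X'\rangle=\langle Ap,q'\rangle-\langle Ap',q\rangle+\sum_{j=1}^l\big(\langle b_j,S\rangle z'_j-\langle b_j,S'\rangle z_j\big).\tag{3.2}$$

This mapping is linear and skew-symmetric. It vanishes at $S_0=I_m/m$, so the solution set $\mathrm{SOL}(T,\bar C)$ is nonempty.

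For any skew-symmetric $T$, a point $X\in\bar C$ is a solution if and only if

$$\operatorname{gap}(X):=-\lambda_{\min}(T(X))\le0.$$

This function is Lipschitz, and on $\Delta_n$ it is the usual gap function. For (3.2),

$$\operatorname{gap}(X)\ge-\langle b_j,S\rangle,\qquad j=1,\dots,l.\tag{3.3}$$

## 4. NONCONVERGENCE RESULTS

### 4.1. The limit system

The iterates will be governed by the following system for $e,v\in(0,\infty)^m$:

$$\begin{aligned}e'&=v\,A^\top(\gamma v^2)-v^2A(\gamma v),\\ v'&=\frac v3+\frac{v^2}e\Big(\tfrac12A^\top(\gamma v^2)-v\,A(\gamma v)\Big).\end{aligned}\tag{4.1}$$

The vector $\gamma$ will depend on the state and on the kernel. Observe that

$$\langle\gamma,e'\rangle=0.\tag{4.2}$$

In this subsection $\gamma=(1,\dots,1)$, so $\sum e_i$ is conserved. Realizing prescribed fields on slow manifolds is a known technique, see Vakulenko [19]. The task here is to do it within the family (4.1).

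**Proposition 4.1.** *Let $f$ be a smooth vector field on a closed manifold $N$, and let $\mathcal U$ be an open $C^{r-1}$ neighborhood of $f$. There are $m\ge2$, $w\in(0,\infty)^m$ and $\beta>r\ell>0$ with the following property. For each small $\eta>0$ there is $A$ such that (4.1), restricted to $\sum e_i=\sum w_i$, has an invariant manifold $\psi(N)$ of type $(\eta\beta,\eta\ell)$, and:*

*a) the field induced on $N$ is $\eta f_0$, with $f_0\in\mathcal U$;*

*b) $e\circ\psi$ is an embedding, and each point of $e(\psi(N))$ is the unique maximizer over this set of some linear function.*

*Proof.* Embed $N$ in the unit sphere of some $\mathbb R^{n_0}$. We make a chain of approximations. Each parameter is fixed before the next one is chosen, and at each stage Theorem 2.3 preserves the type with an error as small as we wish.

*Step 1: a polynomial field.* Choose $\ell>0$ larger than the exponential growth rate of the differential of the backward flow of $f$, and choose $\beta>r\ell$. Let $\operatorname{pr}$ be the nearest point projection onto $N$. Along the field $f(\operatorname{pr}y)-2\beta(y-\operatorname{pr}y)$, the distance to $N$ decays as $\exp(-2\beta s)$. Thus $N$ has type $(\beta,\ell)$. Approximate this field near $N$, in $C^r$, by a polynomial field $f_1$.

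*Step 2: affine operations and squares.* Give the variables $y_1,\dots,y_{n_0}$ the *level* $\kappa_i=5$. Introduce further variables $y_i=\Pi_i(y_1,\dots,y_{i-1})$, $n_0<i<m$, of three kinds:

- level 6: an affine function of earlier variables of levels 5, 6 and 8;
- level 10: the square of an earlier variable of level 6;
- level 8: a copy of an earlier variable of level 10.

A product is a difference of two squares of linear combinations. Hence finitely many such operations produce each component $(f_1)_i$ as a variable $y_{j(i)}$ of level 6. Consider

$$y_i'=y_{j(i)}\quad(i\le n_0),\qquad\zeta y_i'=\Pi_i(y)-y_i\quad(n_0<i<m).\tag{4.3}$$

The fast Jacobian is triangular with diagonal entries $-1$, and the reduced field is $f_1$. Apply Theorem 2.3, b), and fix $\zeta$.

By the choice of levels, each $y_i'$ in (4.3) is a linear combination of a constant, of terms $y_j$ with $2\kappa_j<3\kappa_i$, and of terms $y_j^2$ with $3\kappa_j<2\kappa_i$.

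*Step 3: an exchange network.* Put $w_i=1$ for $i<m$. For a matrix $J$, consider on $\sum e_i=\sum w_i$ the system

$$e'=v\,J^\top(v^2)-v^2Jv,\qquad v=(e/w)^{1/3}.\tag{4.4}$$

Use the coordinates $u_i=v_i-1$, $i<m$, so that $e_i'=3v_i^2u_i'$. As $w_m\to\infty$, we have $v_m\to1$ with all derivatives on compact sets. So we first design $J$ with $v_m$ replaced by 1.

The field is linear in $J$. The entries $J_{mi}$ and $J_{im}$ add to $u_i'$ any combination of $1/v_i$ and $1$. In particular they provide any constant and any multiple of $u_i/v_i$.

For distinct $i,j<m$, the entry $J_{ji}=3$ adds $v_j^2/v_i$ to $u_i'$ and $-v_i$ to $u_j'$. After a correction by the preceding terms, these contributions become $(2u_j+u_j^2)/v_i$ and $-u_i$. Take twice this field and add the same field with $i$ and $j$ exchanged. The result contributes

$$\frac{u_j(3+2u_j-u_i)}{v_i}\ \text{ to }u_i',\qquad\frac{u_i^2-2u_iu_j}{v_j}\ \text{ to }u_j'.$$

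Substitute $u_i=\rho^{\kappa_i}y_i$ and let $\rho\to0$. The contributions to $y_i'$ and $y_j'$ are, respectively,

$$\rho^{\kappa_j-\kappa_i}y_j\,(3+o(1)),\qquad\big(\rho^{2\kappa_i-\kappa_j}y_i^2-2\rho^{\kappa_i}y_iy_j\big)(1+o(1)).$$

There are two ways to use them.

- If $2\kappa_j<3\kappa_i$, multiply by $\rho^{\kappa_i-\kappa_j}/3$. The first contribution tends to $y_j$. The second is $O(\rho^{3\kappa_i-2\kappa_j}+\rho^{2\kappa_i-\kappa_j})$ and tends to zero.
- If $2\kappa_j>3\kappa_i$, multiply by $\rho^{\kappa_j-2\kappa_i}$. The first contribution is $O(\rho^{2\kappa_j-3\kappa_i})$ and tends to zero. The second tends to $y_i^2$.

Constants and diagonal linear terms come from $1$ and $u_i/v_i$. All these limits hold in $C^r$ on compact sets, and they cover every term of (4.3). We therefore fix $\rho$ small, with the corresponding $J$, and then $w_m$ large. Theorem 2.3, a), gives an invariant manifold for (4.4).

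*Step 4: return to (4.1).* Take $A=\frac23\operatorname{diag}w+\eta J$. In the time $\eta s$, system (4.1) reads

$$e'=v\,J^\top(v^2)-v^2Jv,\qquad\eta v'=\frac v3\Big(1-\frac{wv^3}e\Big)+O(\eta).$$

At $v=(e/w)^{1/3}$ the fast Jacobian is $-I$ and the reduced system is (4.4). Theorem 2.3, b), gives $\psi$ and a).

To prove b), note that the map $\iota=\big((e_i\circ\psi-1)/(3\rho^5)\big)_{i\le n_0}$ can be made arbitrarily $C^2$-close to the inclusion of $N$. In particular it is an embedding. For $\xi\in N$, let $\mathbf n_\xi$ be the component of $\iota(\xi)$ normal to $\iota(N)$ at that point. The function $\xi'\mapsto\langle\mathbf n_\xi,\iota(\xi')\rangle$ has a critical point at $\xi$. Uniformly in $\xi$, it is $C^2$-close to $\langle\xi,\xi'\rangle=1-\frac12\|\xi-\xi'\|^2$. Hence $\xi$ is its unique maximizer. □

From now on $\eta\beta<1$. For $\xi\in\psi(N)$, define the past average

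$$\bar e(\xi)=\int_0^\infty\exp(-s)\,e(\varphi_{-s}(\xi))\,ds.$$

By the chain rule, the derivatives up to order $r$ of $\varphi_{-s}$ on $\psi(N)$ are $O(\exp(r\eta\ell s))$. Thus $\bar e$ is of class $C^r$. Along the flow, $\bar e'=e-\bar e$.

**Lemma 4.2.** *If $f_0$ has no zeros, there are affine functions $L_1,\dots,L_l$ on $\mathbb R^m$ such that*

$$\min_jL_j(e(\xi))<0<\min_jL_j(\bar e(\xi)),\qquad\forall\xi\in\psi(N).$$

*Proof.* Fix $\xi$ and take a linear function $\Lambda$ whose unique maximizer over $e(\psi(N))$ is $e(\xi)$. No orbit is constant, so $\Lambda(\bar e(\xi'))<\Lambda(e(\xi))$ for every $\xi'$. By compactness, some constant minus $\Lambda$ is positive on $\bar e(\psi(N))$ and negative near $e(\xi)$. Finitely many of these neighborhoods cover $e(\psi(N))$. □

We append to (4.1) the equations

$$\nu_j'=L_j(e)-\nu_j,\qquad j=1,\dots,l.\tag{4.5}$$

The graph $\Gamma$ of the functions $\nu_j=L_j(\bar e)>0$ over $\psi(N)$ is invariant. Its normal dynamics are block triangular, and the new diagonal block is $\exp(-s)I$. Hence $\Gamma$ has type $(\eta\beta,\eta\ell)$. We also allow $l=0$, in which case $\Gamma=\psi(N)$ and $f_0$ may have zeros.

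### 4.2. The iterates near a face

Fix a regular kernel with exponent $\alpha$, and put $a=\alpha/6$. Let $F=\bar C\cap\mathbb S^m$, and let $B_0\in\mathbb S^m$ be a gradient of $h|_F$ at $S_0$. By the inverse function theorem,

$$g(B)=\max\{\langle B,S\rangle-h(S):S\in F\}$$

is smooth near $B_0$, and $\nabla g(B)$ is the maximizer. The Hessian $G=\nabla^2g(B_0)$ is positive definite on traceless matrices.

A *state* is a point $(e,v,\nu,\Omega)\in(0,\infty)^{2m+l}\times\mathbb S^n$. Given $\varepsilon>0$ and a time $\tau>0$, it represents the matrix $Y$ defined by

$$\langle Y,X\rangle=\langle B_0-\varepsilon m\operatorname{diag}w,S\rangle+\varepsilon\langle\Omega,X\rangle+2\langle c,p\rangle-\langle\mu,q\rangle-\varepsilon\tau\langle\nu,z\rangle,\tag{4.6}$$

where

$$c=\varepsilon^{2/3}\tau^{1/3}e/v,\qquad\mu=\varepsilon^{1/3}\tau^{2/3}e/v^2.$$

With $\Omega_{11}$ the upper left block of $\Omega$, define the following functions of the state:

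$$Z=\Omega_{11}+m\operatorname{diag}(e-w),\qquad\hat S=\nabla g(B_0+\varepsilon Z),$$

$$U=\frac{g(B_0+\varepsilon Z)-g(B_0)}\varepsilon,\qquad\gamma=m\operatorname{diag}\hat S=\nabla_eU.$$

In the next two propositions, $\mathcal K$ is a compact set of states and $\varepsilon$ is fixed and sufficiently small, depending on $\mathcal K$ and $h$. The implied constants may depend on $\mathcal K,h,\varepsilon,T$ and $\bar t$.

**Proposition 4.3.** *For states in $\mathcal K$ and large $\tau$, the point $X=\mathcal X(Y)$ exists and satisfies*

$$X=\hat S+O(\tau^{-a}),\qquad z=O(\tau^{-1-2a}),$$

$$p=(\varepsilon/\tau)^{1/3}\big(\gamma v+O(\tau^{-a})\big),\qquad q=(\varepsilon/\tau)^{2/3}\big(\gamma v^2+O(\tau^{-a})\big).$$

*Proof.* Put $\theta=c/\mu=(\varepsilon/\tau)^{1/3}v$ and $\chi_i=Q_{ii}-2\theta_iP_{ii}+\theta_i^2S_{ii}$. For $X\succeq0$ we have $\chi_i\ge0$ and

$$(P_{ii}-\theta_iS_{ii})^2\le S_{ii}\chi_i,\qquad Q_{ii}=\theta_i^2S_{ii}+2\theta_i(P_{ii}-\theta_iS_{ii})+\chi_i.\tag{4.7}$$

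Completing squares in (4.6) gives

$$\langle Y,X\rangle-h(X)=\Phi(X)-M(X),\qquad M(X)=m\langle\mu,\chi\rangle+\varepsilon\tau\langle\nu,z\rangle\ge0,$$

where $\Phi(X)=\langle B_0+\varepsilon m\operatorname{diag}(e-w)+\varepsilon\Omega,X\rangle-h(X)$. The function $\Phi$ is uniformly $\alpha$-Hölder on $C_2=\{X\in\bar C:\operatorname{tr}X\le2\}$, and its maximizer over $F$ is $\hat S$.

Let $X$ maximize $\Phi-M$ over $C_2$. With $\Theta=\operatorname{diag}\theta$, consider

$$\begin{pmatrix}\hat S&\hat S\Theta&0\\ \Theta\hat S&\Theta\hat S\Theta&0\\0&0&0\end{pmatrix},$$

rescaled to have the same trace as $\hat S$. This matrix belongs to $C_2$, lies within $O(\tau^{-1/3})$ of $\hat S$, and has $M=0$. Therefore

$$\Phi(X)-M(X)\ge\Phi(\hat S)-O(\tau^{-2a}).\tag{4.8}$$

In particular $M(X)=O(1)$. By (4.7), all diagonal entries of $X$ outside $S$ are $O(\tau^{-2/3})$. As $X\succeq0$, it lies within $O(\tau^{-1/3})$ of some $S'\in F\cap C_2$.

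Strong convexity gives $\Phi(S')\le\Phi(\hat S)-\kappa\|S'-\hat S\|^2$ for a constant $\kappa>0$. Together with (4.8) and the Hölder bound, this yields

$$\kappa\|S'-\hat S\|^2+M(X)=O(\tau^{-2a}).$$

The estimates for $X$ and $z$ follow. Moreover $\chi=O(\tau^{-2/3-2a})$, so (4.7) gives those for $p$ and $q$. Finally $\operatorname{tr}X<2$, so by concavity $X$ is the maximizer over $\bar C$. □

Choose an initial state and a time $\tau_0$, and let $Y^0$ be the matrix they represent. Put $\tau_k=\tau_0+\sigma_k$ and $\delta_k=\log(\tau_k/\tau_{k-1})$. By (3.2), adding $-tT(X)+E$ to (4.6) amounts to increasing

$$\mu\text{ by }tAp,\qquad c\text{ by }\tfrac t2A^\top q,\qquad\varepsilon\tau\nu_j\text{ by }t\langle b_j,S\rangle,\qquad\varepsilon\Omega\text{ by }E+t\sum_jz_jb_j.\tag{4.9}$$

This rule defines the $k$-th state, which represents $Y^k$ at time $\tau_k$. Let $\mathcal V$ be the vector field given by (4.1), with $\gamma=m\operatorname{diag}\hat S$, and by

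$$\nu_j'=\langle b_j,\hat S\rangle/\varepsilon-\nu_j.$$

**Proposition 4.4.** *Let $\tau_0$ be large. Suppose that the states $0,\dots,k-1$ lie in $\mathcal K$ and that $\epsilon_1,\dots,\epsilon_k\le\varepsilon$. Then, in each variant, $X^k$ exists and is unique. With $\hat S$, $\mathcal V$ and $\tau$ taken at index $k-1$,*

$$X^k=\hat S+O(\tau^{-a}+\epsilon_k),\tag{4.10}$$

$$(e,v,\nu)^k-(e,v,\nu)^{k-1}=\delta_k\big(\mathcal V+O(\tau^{-a}+\epsilon_k)\big),\tag{4.11}$$

$$|U^k-U^{k-1}|+\|\Omega^k-\Omega^{k-1}\|=O(\delta_k\tau^{-a}+\epsilon_k).\tag{4.12}$$

*Proof.* Enlarge $\mathcal K$ to a compact set $\mathcal K'$, slightly in $(e,v,\nu)$ and by a ball of radius 2 in $\Omega$. On $\mathcal K'$, Proposition 4.3 gives $\|p\|\le K_1\tau^{-1/3}$ and $\|q\|\le K_1\tau^{-2/3}$ for some $K_1$. Consider the compact convex set

$$\mathcal W=\{X\in C_2:\ \|p\|\le2K_1\tau^{-1/3},\ \|q\|\le2K_1\tau^{-2/3},\ \|z\|\le\tau^{-1}\}.$$

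Let $W\in\mathcal W$. By (4.9), the matrix $Y^{k-1}-t_kT(W)+\tilde E^k$ is represented at time $\tau$ by a state in $\mathcal K'$, within $O(\tau^{-1}+\epsilon_k)$ of state $k-1$. Its image under $\mathcal X$ therefore lies in $\mathcal W$, and it depends continuously on $W$.

Brouwer's theorem now gives $X^k\in\mathcal W$ in the proximal variant. It is unique, since $\nabla h+t_kT$ is strictly monotone. In the other variants $W^k\in\mathcal W$, by Proposition 4.3, induction, and the fact that consecutive times have ratio close to 1.

In all cases $X^k$ satisfies the estimates of Proposition 4.3 for state $k-1$, with $\tau^{-a}+\epsilon_k$ in place of $\tau^{-a}$ and with the same bound for $z$. This proves (4.10).

By (4.9), the increments of $e/v^2$ and $e/v$ are $\delta_k$ times

$$A(\gamma v)-\tfrac23\,e/v^2+O(\tau^{-a}+\epsilon_k)\qquad\text{and}\qquad\tfrac12A^\top(\gamma v^2)-\tfrac13\,e/v+O(\tau^{-a}+\epsilon_k).$$

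These are the equations (4.1) in the coordinates $(e/v^2,e/v)$. Also

$$\nu_j^k-\nu_j^{k-1}=\frac{t_k}{\tau_k}\big(\langle b_j,S^k\rangle/\varepsilon-\nu_j^{k-1}\big).$$

This proves (4.11).

The bound for $\Omega$ follows from (4.9) and the bound for $z$. The bound for $U$ follows from Taylor's formula, (4.11) and (4.2), because $\nabla_eU=\gamma$. □

### 4.3. Main theorems

**Theorem 4.5.** *Let $f$ be a smooth vector field on a closed manifold $N$, let $\mathcal U$ be a $C^{r-1}$ neighborhood of $f$, and let $\alpha\in(0,1]$. There are $n$, $\eta>0$ and a skew-symmetric linear mapping $T$ on $\mathbb S^n$, vanishing at a point of $\Delta_n$, with the following property.*

*For $\bar C=\mathbb S^n_+$ or $\Delta_n$, and for every regular kernel with exponent $\alpha$, there are a field $\tilde f\in\mathcal U$, with flow $\tilde\varphi$, and a $C^r$ embedding $\Psi:N\to\bar C$ such that:*

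**(U)** *for each variant, each sequence of steps satisfying (H) and each $\xi\in N$, there is $X^0\in C$ whose exact iterates satisfy*

$$\lim_{k\to\infty}\big\|X^k-\Psi\big(\tilde\varphi_{\eta\log\sigma_k}(\xi)\big)\big\|=0.$$

**Theorem 4.6.** *Let $f,N,\mathcal U,\alpha$ be as above, and suppose that $f$ has no zeros. There are $n$ and $\eta>0$ such that, for $\bar C=\mathbb S^n_+$ or $\Delta_n$ and every regular kernel with exponent $\alpha$, there is a skew-symmetric linear mapping $T$, vanishing at a point of $\Delta_n$, with the following properties.*

*a) Property (U) holds for some $\tilde f\in\mathcal U$ and some $C^r$ embedding $\Psi$ with $\Psi(N)\cap\mathrm{SOL}(T,\bar C)=\emptyset$.*

*b) For each $\bar t$ there are $Y_*\in\mathbb S^n$ and $\varepsilon_0,\gamma_0>0$ such that, in each variant, (H) and*

$$\|Y^0-Y_*\|+\sum_k\epsilon_k\le\varepsilon_0$$

*imply that the iterates exist, are bounded, and satisfy $\operatorname{gap}(X^k)\ge\gamma_0$ for all $k$.*

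*The same $T$ can be used for all orthogonally invariant regular kernels with exponent $\alpha$.*

Since $\nabla h$ is continuous on $C$, part b) applies to a nonempty open set of starting points in $C$.

*Proof of Theorems 4.5 and 4.6.*

*Step 1: the mapping.* We may assume that $\mathcal U$ is open and, for Theorem 4.6, that its fields have no zeros. Take $A$ from Proposition 4.1, with $\eta\beta\le a$. Fix $\Omega_*\in\mathbb S^m$ with zero diagonal and norm 1. Let $T$ be given by (3.2), with the following choice of $l$ and $b_j$.

For Theorem 4.5 take $l=0$. Then $T$ does not depend on the kernel.

For Theorem 4.6 take the functions $L_j$ from Lemma 4.2. There are traceless $\tilde b_j\in\mathbb S^m$ with

$$\langle\tilde b_j,\Omega_*+m\operatorname{diag}(e-w)\rangle=L_j(e)\qquad\text{whenever }\textstyle\sum e_i=\sum w_i.$$

Let $G_0$ be the compression of $G$ to the traceless matrices, and put $b_j=G_0^{-1}\tilde b_j$. Then $\langle b_j,GZ\rangle=\langle\tilde b_j,Z\rangle$ for every traceless $Z$.

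If $h$ is orthogonally invariant, $G_0$ commutes with orthogonal conjugation, which acts irreducibly on traceless symmetric matrices. Thus $G_0$ is a positive scalar. After multiplying the $L_j$ by this scalar, we get matrices $b_j$ independent of $h$.

*Step 2: the perturbed flow.* Put

$$x=(e_1,\dots,e_{m-1},v,\nu),\qquad\pi=(U,\Omega),\qquad\pi_*=(0,\Omega_*).$$

As $\varepsilon\to0$, we have

$$U\to\operatorname{tr}Z/m,\qquad\gamma\to(1,\dots,1),\qquad(\hat S-S_0)/\varepsilon\to GZ,$$

with all derivatives on compact sets. So, for small $\varepsilon$, the pair $(x,\pi)$ is a system of coordinates on a fixed neighborhood of $\Gamma\times\{\pi_*\}$.

Let $V_{\varepsilon,\pi}(x)$ be the $x$-component of $\mathcal V$. As $(\varepsilon,\pi)\to(0,\pi_*)$, it tends in $C^r$ to the field (4.1), (4.5) of Section 4.1. Fix $\varepsilon$ small. For $\pi$ near $\pi_*$, Theorem 2.3, a), gives invariant manifolds $\Gamma_\pi$ of type $(\eta\beta,\eta\ell)$. They depend continuously on $\pi$, and Lemma 2.4 applies to them with common constants.

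Identify $\Gamma_{\pi_*}$ with $N$. The field on it is $\eta\tilde f$ with $\tilde f\in\mathcal U$. Let $\Psi$ be the restriction of $\hat S$ to $\Gamma_{\pi_*}\times\{\pi_*\}$. The map $(\Psi-S_0)/\varepsilon$ is $C^r$-close to

$$G\big(\Omega_*+m\operatorname{diag}(e\circ\psi-w)\big).$$

Since $G$ is injective on traceless matrices, $\Psi$ is an embedding by Proposition 4.1, b). In the case of Theorem 4.6, $\langle b_j,\Psi\rangle/\varepsilon$ is close to $L_j(e\circ\psi)$. Lemma 4.2 and (3.3) then give

$$\min_{\xi\in N}\operatorname{gap}(\Psi(\xi))>0.\tag{4.13}$$

*Step 3: confinement.* Choose $\omega$ small, then $\varrho$ small, then $\tau_0$ large and $\sum\epsilon_k$ small. Start from $x^0\in\Gamma_{\pi_*}$ and $\|\pi^0-\pi_*\|\le\varrho$. We claim that

$$\operatorname{dist}(x^k,\Gamma_{\pi_*})\le K\omega,\qquad\|\pi^k-\pi^0\|\le\varrho,\qquad\forall k.\tag{4.14}$$

Suppose that (4.14) holds up to $k-1$. Then Proposition 4.4 applies up to step $k$. Since $\sum_i\delta_i\tau_{i-1}^{-a}=O(\tau_0^{-a})$, summing (4.12) gives the second inequality.

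By (4.11), the points $x^0,\dots,x^k$ satisfy the recursion of Lemma 2.4 for $V_{\varepsilon,\pi_*}$, with

$$\delta_i+\|R^i\|=O(\varrho+\tau_0^{-a}+\epsilon_i)\le\omega.$$

Lemma 2.4, a), gives the first inequality, and the claim follows.

By Proposition 4.3 and (4.10), all the iterates lie in a neighborhood of $\Psi(N)$ that can be made as small as we wish. Varying $\Omega^0$ near $\Omega_*$, with $(e,v,\nu)^0$ fixed, makes $Y^0$ range over a ball. Together with (4.13), this proves Theorem 4.6, b).

*Step 4: every run follows an orbit.* Now let the algorithm be exact. By (4.12), $\pi^k$ converges to some $\pi^\infty$, and

$$\|\pi^k-\pi^\infty\|=O(\tau_k^{-a}).$$

Hence $x^k$ satisfies the recursion of Lemma 2.4 for $V_{\varepsilon,\pi^\infty}$, with $s_k=\log(\tau_k/\tau_0)$ and

$$\delta_k+\|R^k\|=O(\tau_0^{-a})\exp(-as_k)\le\omega\exp(-\eta\beta s_k).$$

For small $\varrho$ we also have $\operatorname{dist}(x^0,\Gamma_{\pi^\infty})\le\omega$. Lemma 2.4, b), gives a unique $\xi^\infty\in\Gamma_{\pi^\infty}$ satisfying (2.1) with rate $\eta\beta$. In particular $\|\xi^\infty-x^0\|\le K\omega$.

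*Step 5: every orbit is followed.* Each iterate depends continuously on $(x^0,\pi^0)$. For the implicit step this follows from uniqueness and compactness. Thus $\pi^\infty$ is continuous, being a uniform limit. So is $\xi^\infty$, because (2.1) passes to the limit and determines it uniquely.

Let $\operatorname{pr}$ be the nearest point projection onto $\Gamma_{\pi_*}$. The continuous map

$$\mathcal P(x^0,\pi^0)=(\operatorname{pr}\xi^\infty,\pi^\infty)$$

moves the first coordinate by at most $2K\omega$ and the second by at most $\varrho$.

Let $\xi'\in\Gamma_{\pi_*}$. Take the product of a closed coordinate ball about $\xi'$ and the closed ball of radius $\varrho$ about $\pi_*$. By compactness the coordinate balls can be chosen of uniform size, and $\omega$ small relative to it. In these coordinates,

$$y\mapsto(\xi',\pi_*)+y-\mathcal P(y)$$

maps the product into itself. Brouwer's theorem gives an initial state with $\pi^\infty=\pi_*$ and $\xi^\infty=\xi'$.

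Given $\xi\in N$, apply this to $\xi'=\tilde\varphi_{\eta\log\tau_0}(\xi)$. By (2.1) and (4.10),

$$X^k-\Psi\big(\tilde\varphi_{\eta\log\tau_{k-1}}(\xi)\big)\to0.$$

Since $\log\tau_{k-1}-\log\sigma_k\to0$, property (U) follows. This proves Theorem 4.5 and, with (4.13), Theorem 4.6, a). □

**Corollary 4.7.** *Let $\Lambda$ be a compact hyperbolic set of a smooth flow without equilibria on a closed manifold. Suppose that $\Lambda$ is the forward limit set of one of its points, and let $\alpha\in(0,1]$. There is $n$ such that, for every regular kernel with exponent $\alpha$ and all steps satisfying (H), some solvable skew-symmetric linear problem (1.1) has a bounded exact proximal sequence whose cluster set is homeomorphic to $\Lambda$ and contains no solution.*

*Proof.* By structural stability of hyperbolic sets (Section 18.2 of [9]), every $C^1$-close flow has an invariant set that is the image of $\Lambda$ under a homeomorphism preserving oriented orbits. That set is again the forward limit set of a point $\xi$. Apply Theorem 4.6, a), to $\xi$. □

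For example, $\Lambda$ can be the suspension of Smale's horseshoe, or the unit tangent bundle of a closed hyperbolic surface.

**Remark 4.8.** The hypothesis on the zeros of $f$ cannot be dropped from Theorem 4.6. If exact proximal iterates converge to $\bar X$, then $Y^k/\sigma_k\to-T(\bar X)$. Dividing $\langle Y^k,X-X^k\rangle\le h(X)-h(X^k)$ by $\sigma_k$ shows that $\bar X$ is a solution. Hence (U) forces $\Psi$ to map the zeros of $\tilde f$ to solutions, and a nondegenerate zero of $f$ survives small perturbations.

**Remark 4.9.** On $\Delta_n$, a regular kernel gives a pair $(d,H)$ in the class $\mathcal F(\bar C)$ of [13], satisfying conditions (Ivi) and (Iix) of that paper. With constant steps, the examples of Theorem 4.6 meet all the hypotheses of Theorems 4.4 and 4.5 of [13] except (Ivii) and (Iviii), respectively. So those statements are not contradicted. However, the part of their proof that identifies cluster points as solutions invokes neither condition, and Theorem 4.6 shows that its conclusion is false in that generality.

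## 5. QUANTUM ZERO-SUM GAMES

A skew-symmetric $T$ defines a game in which two players choose $X_1,X_2\in\Delta_n$ and the first pays $\langle T(X_2),X_1\rangle$ to the second. Applying $T$ to real parts extends it to complex density matrices, which gives a quantum zero-sum game as in [18, 20].

For the von Neumann entropy, $\mathcal X(Y)=\exp Y/\operatorname{tr}\exp Y$, and the optimistic variant is the optimistic matrix multiplicative weights method. If both players start at the maximally mixed state $I/n$, both play $X^k$ at step $k$. Their duality gap is then $2\operatorname{gap}(X^k)$.

**Theorem 5.1.** *There is a skew-symmetric linear mapping $\hat T$ with the following property. For the von Neumann entropy on the spectraplex, each exact variant, started at the maximally mixed state with any constant step $t\in(0,1]$, satisfies*

$$\inf_{k\ge0}\operatorname{gap}(X^k)>0.$$

*Proof.* Apply Theorem 4.6, b), to the rotation of a circle, with $\bar t=1$. This gives $n,T,Y_*,\varepsilon_0,\gamma_0$, with $T(S_0)=0$. Adding a multiple of $I$ to $Y_*$, we may assume that $\langle Y_*,S_0\rangle=0$.

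Let $n_1$ be large and $L=\log n_1$. For $X\in\mathbb S^{n+n_1}$, let $X'$ be its leading block of order $n$ and let $z$ be the trace of its trailing block. Define

$$\hat T(X)=\begin{pmatrix}L^{-2}T(X')-z(I+Y_*/L)&0\\0&\langle I+Y_*/L,X'\rangle I\end{pmatrix}.$$

This mapping is skew-symmetric. The implied constants below do not depend on $L$, $t$ or $k$.

Start from $Y^0=0$. Since $\operatorname{tr}X'=1-z$ on the spectraplex, both dual matrices at step $k$ of (3.1) have, modulo $I$, the form

$$\begin{pmatrix}B+\varsigma I&0\\0&0\end{pmatrix},\qquad\varsigma=kt\,(1+O(1/L)),$$

where $B$ is a sum of $k$ terms of the form $t(zY_*/L-L^{-2}T(X'))$. The corresponding primal point satisfies

$$\frac{X'}{1-z}=\frac{\exp B}{\operatorname{tr}\exp B},\qquad\frac{1-z}z=\exp(\varsigma-L)\operatorname{tr}\exp B.$$

By skew-symmetry $\langle B,S_0\rangle=0$, so $\operatorname{tr}\exp B\ge1$.

Let $k_1=\lceil L/t\rceil$, and write $B^k$ for the matrix associated with $Y^k$. For $k\le k_1$ we have $B=O(1)$, and therefore $1-z=O(\exp(kt-L))$. Summing gives $\sum_{k\le k_1}tz^k=L+O(1)$. Hence

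$$B^{k_1}=Y_*+O(1/L).$$

For $k\ge k_1$ we have

$$z\le\exp(L-\varsigma)=O\big(\exp(-(kt-L)/2)\big).$$

From index $k_1$ on, the matrices $B^k$ and the normalized leading blocks thus obey (3.1) for $T$, with step $t/L^2$ and errors of total size $O(1/L)$. In the optimistic variant, restarting at $k_1$ adds one error of size $O(L^{-2})$.

For large $L$, Theorem 4.6, b), applies to these blocks. Since $z^k\to0$, we obtain

$$\liminf_{k\to\infty}\operatorname{gap}(X^k)\ge\gamma_0/L^2.$$

Finally, each $X^k$ is positive definite and orthogonal to $\hat T(X^k)$, whose trailing block is nonzero. So $\hat T(X^k)$ has a negative eigenvalue, and every individual gap is positive. □

## 6. CONCLUSIONS AND FUTURE WORK

On semidefinite feasible sets of large order, linear monotone problems give the interior proximal method a dense family of flows as asymptotic dynamics. No choice of regular kernel guarantees that even one cluster point is a solution.

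The results have three limitations. The order $n$ is not estimated. The steps are assumed bounded. Barriers that are infinite on the boundary, such as $-\log\det$, and proximal distances that are not Bregman distances are not covered.

In our examples the solution is not unique. It would be interesting to know whether the conclusion of Theorem 4.6, b), can occur for a linear monotone problem with a unique solution, and to find the smallest order in which it occurs at all.
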